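\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{condM}{Condition M}
\def\K{\mathbb{K}}
\def\bC{\mathbf{C}}
\def\bL{\mathbf{L}}
\def\eps{\varepsilon}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}

\title{Exact local tests for anisotropic diffusion\\ from sorted eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eigenvalues estimated in diffusion tensor imaging (DTI) are biased by sorting. Yu, Zhang, Alexander and Davidson (2013) tested isotropy by pooling $n$ neighboring voxels and estimating the bias from the rest of the brain. Their statistic is asymptotically $\chi^2$. We show that, in their additive model with independent and identically distributed errors, the bias need not be estimated. A symmetry of the $3\times3$ Latin square gives a randomized statistic that is exactly $\chi^2$ for every $n\ge4$ and every error distribution, and that detects every fixed alternative from the neighborhood alone. Given also $m$ reference voxels, of which an expected fraction at most $\rho$ is anisotropic, the test keeps its level and detects anisotropy of relative size $\min\{n^{-1/12},(n\wedge m)^{-1/4}+\rho^{1/2}\}$. This rate is minimax optimal for all $n$, $m$ and $\rho$. For $m=0$ we also find the exact limiting power envelope at Gaussian noise.
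\end{abstract}

\section{Introduction}\label{sec1}

DTI describes the motion of water in each voxel of the brain by a symmetric $3\times3$ matrix. Its three eigenvalues coincide where diffusion has no preferred direction, and differ where fiber tracts pass. Deciding between these cases is therefore an early step in fiber tracking. The decision is difficult because estimated eigenvalues carry no labels. Noise separates them even in an isotropic voxel, by an amount that depends on the unknown noise distribution.

Yu et al.\ (2013) treated the eigenvalues in $n$ neighboring voxels as a complete block design whose treatment labels have been lost. Their main theorem gives a $\chi^2$ limit, as $n\to\infty$, for a statistic that is centered and scaled using the voxels judged isotropic over the whole brain. Their second theorem gives consistency against alternatives at which a certain noncentrality does not vanish.

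This paper strengthens both conclusions by means of a different statistic. The errors are independent with a common law $F$, on which nothing is assumed.
\begin{itemize}
\item The $\chi^2$ law is exact at every $n\ge4$. No voxel outside the neighborhood is required. Reference voxels may be added, and anisotropic voxels among them can only make the test conservative.
\item The power tends to one exponentially fast at every fixed alternative, for every $F$.
\item The detection rate is minimax optimal for every size and quality of the reference set. Without a reference, the best attainable local power at Gaussian noise is determined exactly.
\end{itemize}
Two facts drive the results. Under isotropy, the column and letter totals of a Latin square have an exact reflection symmetry that is unaffected by block effects. Under anisotropy, this symmetry is always broken, and always in the same direction.

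Section~\ref{sec2} reviews earlier work, and Section~\ref{sec3} specifies the model. The statistic is constructed in Section~\ref{sec4}, and its properties are stated in Section~\ref{sec5}. Section~\ref{sec6} discusses their scope. All proofs are in the Appendix.

\section{Background}\label{sec2}

\subsection{Calibration over the whole brain}

The statistic of Yu et al.\ (2013) is
\[
n(\mathbf U_n-\widehat{\boldsymbol\theta})^T\widehat\Sigma^{-1}(\mathbf U_n-\widehat{\boldsymbol\theta}),
\]
where $\mathbf U_n$ is a rescaled vector of average gaps between sorted eigenvalues. The quantities $\widehat{\boldsymbol\theta}$ and $\widehat\Sigma$ are computed from an estimated set of isotropic voxels. Under isotropy, $\mathbf U_n$ is proportional to the noise scale. The centering is thus essential, and it presupposes that the noise near the tested voxel matches the noise elsewhere. The regularity conditions for their theorems appear in a separate supplement, which we have not consulted. We state our own condition in Section~\ref{sec3} and use none of their results.

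\subsection{Related tests}

The single-voxel theory of Zhu et al.\ (2007) lets the number of acquisitions diverge. Schwartzman, Mascarenhas and Taylor (2008) and Gasbarra, Pajevic and Basser (2017) test eigenvalue multiplicities under Gaussian or asymptotically Gaussian matrix noise.

Testing with unordered observations goes back to Hinkley (1973) and Davies and Phillips (1988). The closest later work is that of Chen, Li, Qin and Yu (2021), who mention DTI as an application. They obtain limiting likelihood ratio distributions, and slow rates of convergence, for unordered normal pairs. In multi-reference alignment with known Gaussian noise, Bandeira, Niles-Weed and Rigollet (2020) connect such slow rates with the matching of invariant moments, and Sharon and Xu (2026) give exact $\chi^2$ tests of cyclic symmetry. We know of no earlier exact and consistent test, or minimax rate, for sorted triples with both arbitrary block effects and an unknown noise law.

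Several of our tools are borrowed. Sign flipping and the randomized Fisher test are classical. Converting bounded scores into Bernoulli variables to obtain exact tests follows Schlag (2008). Our lower bounds use moment matching, as in the alignment literature, and the matching of characteristic functions on an interval, as in Cai and Jin (2010) and Kotekal and Gao (2024).

\section{Statistical model for sorted eigenvalues}\label{sec3}

Index the three eigenvalues by $k\in\mathbb Z_3=\{0,1,2\}$. In each voxel we observe only the sorted version of the triple
\begin{equation}\label{model}
\lambda_{j,k}=
\begin{cases}
\lambda_k^*+\beta_j+\eps_{j,k}, & j=1,\dots,n\quad\text{(neighborhood)},\\
\Lambda_{j,k}+\beta_j+\eps_{j,k}, & j=n+1,\dots,n+m\quad\text{(reference)}.
\end{cases}
\end{equation}
The first line is model (3.2) of Yu et al.\ (2013). Throughout, $n\ge4$, and either $m=0$ or $m\ge3$.

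\begin{condM}
The $\beta_j$ are arbitrary constants. The $\eps_{j,k}$ are independent with an arbitrary common law $F$. The triples $\Lambda_j$, which may be nonrandom, are independent of each other and of the errors. The expected number of $\Lambda_j$ whose entries are not all equal is at most $\rho m$, where $\rho\in[0,1]$.
\end{condM}

None of $F$, $\beta$ and $\rho$ is known, and $\rho=1$ is allowed. We test
\[
H_0:\ \lambda_0^*=\lambda_1^*=\lambda_2^*
\]
against its complement $H_1$. Let $\lambda^\circ$ be $\lambda^*$ minus the average of its entries, and let $\delta$ be the Euclidean norm of $\lambda^\circ$. Let $s_F$ be the $0.99$-quantile of the range of three independent draws from $F$. Under $H_1$, the relative size of the anisotropy is
\[
\xi=\delta/(\delta+s_F)\in(0,1].
\]
If $F$ has variance $\sigma^2$, Markov's inequality gives $s_F\le20\sigma$.

\section{Local test based on Latin squares}\label{sec4}

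Put $q=\lfloor n/4\rfloor$ and $q'=\lfloor m/3\rfloor$. Before looking at the data, form $q$ disjoint groups of three neighborhood voxels and $q'$ disjoint groups of three reference voxels. The remaining $n-3q$ neighborhood voxels are the \emph{pilot}. All randomizations below are independent, and $\upsilon_1,\upsilon_2$ are uniform on $(0,1)$.

\begin{enumerate}
\item[(i)] Let $\widehat R$ be the empirical $0.95$-quantile of the eigenvalue ranges in the pilot. Set $h=1/(4\widehat R)$, or $h=1$ if $\widehat R=0$.

\item[(ii)] \emph{Shuffle} the triple in every other voxel, that is, put it in uniformly random order. Write the shuffled triples of a group as the rows of an array $(X_{j,k})_{j,k\in\mathbb Z_3}$. Give cell $(j,k)$ the letter $k-j$, and form the column and letter totals
\[
C_k=\sum_jX_{j,k},\qquad L_l=\sum_jX_{j,l+j}.
\]

\item[(iii)] With $\Delta_h(x)=\prod_{k\in\mathbb Z_3}\sin\{h(x_k-x_{k+1})/2\}$, compute for each group
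\begin{equation}\label{TY}
T=\Delta_h(\bC)\Delta_h(\bL),\qquad
Y=\frac13\sum_{k\in\mathbb Z_3}\sin^2\{h(C_k-C_{k+1})/2\}.
\end{equation}

\item[(iv)] Let $S=\sum_{i=1}^qT_i$ and $S^*=\sum_{i=1}^q\eta_iT_i$, where the sums are over the neighborhood groups and the $\eta_i$ are independent fair signs. With $P^*$ denoting probability for fixed data, set
\[
p_1=P^*(S^*>S)+\upsilon_1P^*(S^*=S).
\]

\item[(v)] If $m\ge3$, draw a Bernoulli$(Y)$ variable for each group. Let $N_1$ and $N_2$ be the numbers of successes in the neighborhood and in the reference. Let $N^*$ be the number of successes among $q$ of these $q+q'$ variables, sampled without replacement. Set
\[
p_2=P^*(N^*>N_1)+\upsilon_2P^*(N^*=N_1).
\]
\end{enumerate}

Write $\chi^2_{\mu;1-\alpha}$ for the $(1-\alpha)$-quantile of $\chi^2_\mu$, and let $\K_l=\chi^2_{1;1-p_l}$. The test statistic and its degrees of freedom are
\begin{equation}\label{K}
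(\K,\mu)=(\K_1,1)\quad\text{if }m=0,\qquad
(\K,\mu)=(\K_1+\K_2,2)\quad\text{if }m\ge3 .
\end{equation}
We reject $H_0$ when $\K>\chi^2_{\mu;1-\alpha}$.

\begin{remark}
Each total contains each block effect once, so $T$ and $Y$ are free of $\beta$. The part $\K_2$ compares the spread of the eigenvalues with that in the reference, in the spirit of Yu et al.\ (2013). The part $\K_1$ asks whether the local data could have come from independent noise of any distribution at all. For fixed $F$ and $\lambda^*$, as $h\to0$,
\begin{equation}\label{theta}
h^{-6}E(T)\to\frac3{32}\,\theta(\lambda^*),\qquad
\theta(\lambda^*)=\frac18\Bigl[5\delta^6+42\Bigl\{\sum_k(\lambda_k^\circ)^3\Bigr\}^2\Bigr];
\end{equation}
see Appendix~\ref{A4}. The limit does not involve $F$, and it is positive for prolate, oblate and nondegenerate tensors alike.
\end{remark}

\section{Theoretical properties}\label{sec5}

Model \eqref{model} and Condition M are assumed throughout. We begin with the null distribution.

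\begin{theorem}\label{thm1}
Under $H_0$, for every $n\ge4$, $F$ and $\beta$, the statistic $\K_1$ has exactly the $\chi^2_1$ distribution. If $m=0$ or $\rho=0$, then
\[
\K\sim\chi^2_\mu .
\]
For every $\rho$ and every $x$, $P(\K>x)\le P(\chi^2_\mu>x)$.
\end{theorem}

An exact null law for a randomized statistic is of interest only together with a guarantee of power. The next theorem gives one in finite samples.

\begin{theorem}\label{thm2}
There are absolute constants $c_0,c_1,c_2>0$ such that, under $H_1$ and for every $F$,
\[
P(\K\le c_1J-1)\le c_2e^{-c_1J},\qquad
J=n\xi^{12}+(n\wedge m)(\xi^2-c_0\rho)_+^2 .
\]
\end{theorem}

Thus $\K$ grows at least linearly in $n$ at every fixed alternative, even when $m=0$. For $x\ge1$ define
\[
r_x=\min\Bigl\{\Bigl(\frac xn\Bigr)^{1/12},\ \Bigl(\frac{x}{n\wedge m}\Bigr)^{1/4}+\rho^{1/2}\Bigr\},
\]
where the second entry is infinite if $m=0$.

\begin{corollary}\label{cor1}
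There is an absolute constant $c_3$ such that, for every $\alpha\in(0,1)$, the level-$\alpha$ test based on $\K$ has power at least $1-\alpha$ whenever $\xi\ge c_3r_{\log(e/\alpha)}$.
\end{corollary}

These statements hold at the very small levels that imaging requires. Suppose that $N$ voxels, each satisfying the model, are tested at level $\alpha/N$, and that every anisotropic one has $\xi\ge c_3r_{\log(eN/\alpha)}$. By the union bound, all $N$ decisions are correct with probability at least $1-\alpha$, however the neighborhoods overlap.

No test has a better rate at a fixed level, for any shape of the tensor.

\begin{theorem}\label{thm3}
For every $\eta>0$ there is $c_\eta>0$ with the following property. Fix $n$, $m$, $\rho$, $\alpha\in(0,1)$ and a unit vector $u\in\mathbb R^3$ whose entries sum to zero. Consider any test that has level $\alpha$ whenever $H_0$ and Condition M hold. Then its power is at most $\alpha+\eta$ at some alternative satisfying Condition M with $\lambda^\circ=\delta u$ and $\xi\ge c_\eta r_1$.
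\end{theorem}

The error laws in the proof have smooth densities and six finite moments. Corollary~\ref{cor1} and Theorem~\ref{thm3} show what a reference set is worth. If it is clean, the optimal rate is $n^{-1/12}$ for $m\le n^{1/3}$, then $m^{-1/4}$ for $n^{1/3}\le m\le n$, and $n^{-1/4}$ for $m\ge n$. If $\rho\ge n^{-1/6}$, no reference set of any size improves on $n^{-1/12}$.

Without a reference we can also identify the constant. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{theorem}\label{thm4}
Let $m=0$ and $0<\alpha<1/2$. Let $\mathcal T_n$ be the set of tests with level $\alpha$ for every $F$ and $\beta$. Consider alternatives $\lambda_n^*$ with $F=N(0,\sigma^2)$ and
\[
\frac{\sqrt n\,\theta(\lambda_n^*)}{\sqrt{396}\,\sigma^6}\to\gamma\in(0,\infty).
\]
Then
\[
\sup_{\psi\in\mathcal T_n}\ \inf_\beta\ E_{\lambda_n^*,\beta}(\psi)\to\Phi(\gamma-z_\alpha).
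\]
\end{theorem}

The envelope is approached by averaging $T$ over groupings and shuffles. We do not claim that $\K$ itself attains this constant.

\section{Discussion}\label{sec6}

In the additive model, isotropy can be tested exactly and consistently from one neighborhood of sorted eigenvalues. A change of noise law can imitate a small anisotropy in all cumulants up to order five, but not in order six. This is the source of the exponent $1/12$.

Independence of the three errors within a voxel is a real restriction. For example, the eigenvalues of a Gaussian symmetric matrix repel each other and do not satisfy it. Some such restriction is unavoidable when $m=0$. A shuffled alternative is itself an exchangeable error vector, so if all exchangeable errors were allowed, no test would have power above its level. With a clean reference, the proof of Theorem~\ref{thm1} shows that $\K_2$ remains exactly $\chi_1^2$ when the error triples are independent across voxels with any common joint law. It also shows that $\K_1$ remains exact when $F$ changes from group to group.

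The neighborhood and reference must be chosen independently of the errors in them, for instance from an atlas or a separate scan. The adaptive neighborhoods of Yu et al.\ (2013) are not covered if they are computed from the same data. Finally, the constants in Theorem~\ref{thm2} are not optimized, and we have not studied numerical performance.

\appendix
\section{Proofs}

We use the following inequalities of Hoeffding (1963). A sum of independent variables with ranges of lengths $b_i$ exceeds its mean by $t\ge0$ or more with probability at most $\exp(-2t^2/\sum b_i^2)$. The same bound, with $b_i=1$, holds for a sample drawn without replacement from numbers in $[0,1]$.

Let $\Pi=\{t\in\mathbb R^3:t_0+t_1+t_2=0\}$. Let $\varphi$ be the characteristic function of $F$, and $P_\lambda$ that of a shuffled copy of the vector $\lambda$. Sorting before a shuffle does not change its law. Hence a shuffled neighborhood triple has characteristic function
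\begin{equation}\label{cf}
\Psi(t)=\varphi(t_0)\varphi(t_1)\varphi(t_2)P_{\lambda^*}(t),\qquad t\in\Pi,
\end{equation}
which is symmetric in its three arguments.

\subsection{Proof of Theorem~\ref{thm1}}

Condition on the pilot, so that $h$ is fixed and the groups are independent. Under $H_0$, the array of a neighborhood group consists of nine i.i.d.\ variables plus row constants. The constants cancel in \eqref{TY}, so take them to be zero. A cell is determined by its column $k$ and letter $l$. Therefore $e_{k,l}=X_{k-l,k}$ is again an i.i.d.\ array, and
\[
C_k=\sum_le_{k,l},\qquad L_l=\sum_ke_{k,l}.
\]
Exchange $e_{k,1}$ and $e_{k,2}$ for every $k$. This preserves the law of the array, fixes $\bC$, and exchanges $L_1$ and $L_2$. Since $\Delta_h$ is alternating,
\[
(\bC,T)\ \text{and}\ (\bC,-T)\ \text{have the same law.}
\]
Now condition on all the $\bC_i$ and $|T_i|$, on the reference, and on the randomization in step (v). This fixes $p_2$, while the signs of the nonzero $T_i$ are independent and fair. So $p_1$ is the randomized probability integral transform of $S$ under its conditional law. Hence $p_1$ is uniform and independent of $p_2$.

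For any group, in the neighborhood or the reference,
\begin{equation}\label{EY}
E(Y)=\tfrac12\bigl[1-E\cos\{h(C_0-C_1)\}\bigr]=\tfrac12\bigl\{1-|\varphi(h)|^6A_0A_1A_2\bigr\}.
\end{equation}
Here $A_j\in[-1,1]$ is the expectation of $P_\lambda(h,-h,0)$, with $\lambda$ the true triple of the group's $j$th voxel. It equals $1$ for an isotropic voxel. Thus
\[
E(Y)\ge y_0:=\{1-|\varphi(h)|^6\}/2,
\]
with equality for isotropic groups.

If $\rho=0$, all $q+q'$ Bernoulli variables are i.i.d. Given $N_1+N_2$, the count $N_1$ then has the law of $N^*$, so $p_2$ is uniform. In general, $N_1$ is Binomial$(q,y_0)$, while $N_2$ is independent of it and stochastically at least Binomial$(q',y_0)$. The law of $N^*$ increases stochastically with $N_1+N_2$. So
\[
p_2=(1-\upsilon_2)P^*(N^*>N_1)+\upsilon_2P^*(N^*\ge N_1)
\]
is nondecreasing in $N_2$, and is stochastically at least uniform. Therefore $\K_2$ is stochastically at most $\chi^2_1$ and independent of $\K_1\sim\chi_1^2$. Integrating over the pilot completes the proof. \qed

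\subsection{Proofs of Theorem~\ref{thm2} and Corollary~\ref{cor1}}

\begin{lemma}\label{lem1}
Fix $h>0$. Put $g(t)=\frac13\sum_ke^{it\lambda_k^*}$ and
\[
a_1=1-|g(h)|^2,\quad a_2=1-|g(2h)|^2,\quad a=2a_1+a_2,\quad \zeta=g(h)^2\overline{g(2h)},
\]
and let $\Gamma=2\re\zeta+a-2$. Then $\Gamma\ge0$, and for a neighborhood group
\begin{equation}\label{ET}
E(T)=\frac{81}{256}|\varphi(h)|^4|\varphi(2h)|^2
\bigl\{a_1^2a_2+16(\im\zeta)^2+2\Gamma(1-a+2\Gamma)\bigr\}.
\end{equation}
If $h\delta\le1/2$, then
\begin{equation}\label{lower}
E(T)\ge\frac1{51}|\varphi(h)|^4|\varphi(2h)|^2(h\delta)^6,\qquad
E(Y)-y_0\ge\frac3{16}|\varphi(h)|^6(h\delta)^2 .
\end{equation}
\end{lemma}

\begin{proof}
The number $\Gamma$ is the determinant of the positive semidefinite matrix $[g\{(k-l)h\}]_{0\le k,l\le2}$, so $\Gamma\ge0$.

Let $f_k\in\Pi$ be the vector with $f_k\cdot x=x_k-x_{k+1}$. The three differences sum to zero, so $\Delta_h(x)=-\frac14\sum_k\sin(hf_k\cdot x)$. Hence
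\[
T=\frac1{32}\sum_{k,l}\Bigl[\cos\Bigl\{h\sum_j(f_k-f_{l+j})\cdot X_j\Bigr\}
-\cos\Bigl\{h\sum_j(f_k+f_{l+j})\cdot X_j\Bigr\}\Bigr].
\]
Fix $k,l$ and let $j$ vary. Up to the order of coordinates, $f_k-f_{l+j}$ runs through $0$, $(1,1,-2)$ and $(-1,-1,2)$. Likewise $f_k+f_{l+j}$ equals $(2,-2,0)$ once and $(1,-1,0)$ twice. The rows are independent, so \eqref{cf} gives, with $P=P_{\lambda^*}$,
\begin{equation}\label{ET2}
E(T)=\frac9{32}|\varphi(h)|^4|\varphi(2h)|^2\bigl\{|P(h,h,-2h)|^2-P(h,-h,0)^2P(2h,-2h,0)\bigr\}.
\end{equation}
Inclusion--exclusion over coinciding indices shows that, on $\Pi$,
\[
6P(t)=27\prod_kg(t_k)-9\sum_k|g(t_k)|^2+6 .
\]
Therefore $P(h,-h,0)=1-3a_1/2$, $P(2h,-2h,0)=1-3a_2/2$ and
\[
P(h,h,-2h)=1-\tfrac34a+\tfrac94\Gamma+\tfrac92i\im\zeta .
\]
From $|\zeta|^2=(1-a_1)^2(1-a_2)$ and $\re\zeta=1+(\Gamma-a)/2$ we get
\[
a_1^2+2a_1a_2=(\im\zeta)^2+\Gamma+(\Gamma-a)^2/4+a_1^2a_2 .
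\]
The two terms in braces in \eqref{ET2} are consequently
\begin{align*}
|P(h,h,-2h)|^2&=1-\tfrac32a+\tfrac92\Gamma+\tfrac9{16}(3\Gamma-a)^2+\tfrac{81}4(\im\zeta)^2,\\
(1-\tfrac32a_1)^2(1-\tfrac32a_2)&=1-\tfrac32a+\tfrac94\Gamma+\tfrac9{16}(\Gamma-a)^2+\tfrac94(\im\zeta)^2-\tfrac98a_1^2a_2 .
\end{align*}
Subtraction gives \eqref{ET}.

Let $d_{kl}=\lambda_k^*-\lambda_l^*$. Then $\sum_{k<l}d_{kl}^2=3\delta^2$, $d_{kl}^2\le2\delta^2$ and
\[
1-|g(t)|^2=\tfrac49\sum_{k<l}\sin^2(td_{kl}/2).
\]
For $x^2\le1/2$ we have $3x^2/4\le\sin^2x\le x^2$. So for $|t|\delta\le1$,
\[
t^2\delta^2/4\le1-|g(t)|^2\le t^2\delta^2/3 .
\]
If $h\delta\le1/2$, it follows that $a\le1/2$ and $a_1^2a_2\ge(h\delta)^6/16$. All three terms in braces in \eqref{ET} are then nonnegative, and the first bound in \eqref{lower} follows. For the second, apply \eqref{EY} with $A_j=1-3a_1/2\in[0,1]$, and note that $1-A_j^3\ge3a_1/2\ge3(h\delta)^2/8$.
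\end{proof}

\begin{lemma}\label{lem2}
Under $H_1$, with probability at least $1-2e^{-n/1250}$,
\[
\xi/6\le h\delta\le1/4,\qquad |\varphi(h)|^2\ge1/3,\qquad|\varphi(2h)|^2\ge1/3 .
\]
\end{lemma}

\begin{proof}
The pilot ranges are i.i.d., and there are $n_0\ge n/4$ of them. By Massart (1990), their empirical distribution function is uniformly within $t$ of the true one except with probability $2\exp(-2n_0t^2)$. Take $t=0.04$, and fix a pilot for which this holds.

Let $d$ be the range of $\lambda^*$, so $\delta\le d\le\sqrt2\delta$. The range of a voxel is at most $d$ plus the range of its errors. It is therefore at most $d+s_F$ with probability at least $0.99$. Hence $\widehat R\le d+s_F$.

The range of a fresh voxel is at least $|d+D|$, where $D$ is the difference of two independent errors. So $P(|d+D|\le\widehat R)\ge0.9$. As $D$ is symmetric, this forces $0<d\le\widehat R$, and then $P(|D|\le2\widehat R)\ge0.9$. For $|t|\le2h$ we obtain
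\[
|\varphi(t)|^2=E\cos(tD)\ge0.9\cos1-0.1>1/3 .
\]
Finally, $1/4\ge h\delta\ge\delta/\{4(\sqrt2\delta+s_F)\}\ge\xi/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Using $(z+y)^2/2\le z^2+y^2$ in the normal tail integral gives $P(\chi_1^2>z^2)\ge e^{-z^2}/\sqrt2$. Hence $\K\ge\K_l>\log(1/p_l)-1$. Condition on a pilot satisfying Lemma~\ref{lem2}.

By \eqref{lower}, $E(T)\ge\tau:=(\xi/6)^6/(27\cdot51)$. Since $|T|\le1$, we have $S\ge q\tau/2$ except with probability $\exp(-q\tau^2/8)$. On that event, Hoeffding's inequality for the random signs gives
\[
p_1\le\exp\{-S^2/(2q)\}\le\exp(-q\tau^2/8).
\]

Now let $m\ge3$ and $\widehat D=N_1/q-N_2/q'$. For a reference group, $E(Y)-y_0$ is at most the probability that the group contains an anisotropic voxel. The average of these probabilities is at most $\rho m/q'\le5\rho$. By \eqref{lower},
\[
E(\widehat D)\ge\tau':=\xi^2/5184-5\rho .
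\]
Suppose $\tau'>0$. Then $\widehat D\ge\tau'/2$ except with probability $\exp\{-(q\wedge q')\tau'^2/4\}$. On that event,
\[
N_1-E^*N^*=\frac{qq'}{q+q'}\widehat D\ge(q\wedge q')\tau'/4 .
\]
Apply the inequality for sampling without replacement to the sample or its complement, whichever is smaller. It gives $p_2\le\exp\{-(q\wedge q')\tau'^2/8\}$.

Take $c_0=5\cdot5184$, and use the bound that corresponds to the larger of the two terms of $J$. Since $q\ge n/7$ and $q'\ge m/5$, its exponents are at least an absolute multiple of $J$. The exceptional probability in Lemma~\ref{lem2} is absorbed because $J\le2n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor1}]
If $c_3^2\ge c_0$, the hypothesis gives $J\ge c_3^4\log(e/\alpha)$. Also $\chi^2_{\mu;1-\alpha}\le2\log(1/\alpha)$. Apply Theorem~\ref{thm2} with $c_3$ large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm3}}

We first remove the block effects. To \emph{center} a triple is to project it onto $\Pi$.

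\begin{lemma}\label{lem3}
Fix a null and an alternative configuration, leaving $\beta$ free. Let $Q_0$ and $Q_1$ be the joint laws of their centered shuffled triples. If a test has level $\alpha\in(0,1)$ for every $\beta$, then the infimum over $\beta$ of its power is at most the power of the best level-$\alpha$ test of $Q_0$ against $Q_1$.
\end{lemma}

\begin{proof}
Draw the $\beta_j$ independently and uniformly from $[0,B]$. A shift by $y$ changes this uniform law by at most $\min(1,|y|/B)$ in total variation. By dominated convergence, the joint law of the centered triples and the voxel averages is within $o(1)$ of $Q_i\otimes\mathrm{Unif}[0,B]^{n+m}$ as $B\to\infty$. Averaging the test over the second factor gives a test of $Q_0$ against $Q_1$. Its level is at most $\alpha+o(1)$, and its power is at least the infimum minus $o(1)$. The best power is concave in the level, hence continuous on $(0,1)$.
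\end{proof}

With $\operatorname{sinc}x=\sin x/x$, let $G$ have density
\[
g_0(x)\propto\operatorname{sinc}^8\{(x-2\pi)/8\}+\operatorname{sinc}^8\{(x+2\pi)/8\}.
\]
The two arguments differ by $\pi/2$, so $g_0(x)\asymp(1+|x|)^{-8}$. The characteristic function of $G$ vanishes outside $[-1,1]$. Let $p_G$ and $\Psi_G$ be the density and characteristic function on $\Pi$ of a centered i.i.d.\ triple from $G$. Then $\Psi_G(t)=0$ unless $\max_k|t_k|\le1$.

\begin{lemma}\label{lem4}
Let $M$ be smooth on $\Pi$, with all derivatives of orders $0$ to $28$ bounded by $\epsilon$ on $\{|t|\le3\}$. Then the inverse Fourier transform of $\Psi_GM$ is bounded in modulus by $O(\epsilon)p_G$, with an absolute constant.
\end{lemma}

\begin{proof}
We have $p_G(x)\propto\int\prod_kg_0(x_k+b)\,db$ and $g_0(x-y)\le O(1)(1+|y|)^8g_0(x)$. Hence
\[
p_G(x-y)\le O(1)(1+|y|)^{24}p_G(x),\qquad x,y\in\Pi.
\]
Multiply $M$ by a fixed smooth cutoff that equals $1$ on $\{|t|\le2\}$ and vanishes outside $\{|t|<3\}$. This leaves $\Psi_GM$ unchanged. Integration by parts shows that the inverse transform $k$ of the cut-off function satisfies $|k(y)|\le O(\epsilon)(1+|y|)^{-28}$. The function in question is $p_G*k$, and $(1+|y|)^{-4}$ is integrable on the plane.
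\end{proof}

\emph{Step 1: matching five orders.} Below, $\delta$ is smaller than an absolute constant, and all bounds are uniform in $u$. On $\Pi$, symmetric polynomials are generated by the elementary ones of degrees two and three. For $l=2,3,4,5$, the homogeneous ones of degree $l$ therefore form a space of dimension one. It is spanned by $\sum_kt_k^l$, which is nonzero at $(1,1,-2)$. So there are bounded real numbers $b_l$ with
\[
\log P_u(t)=\sum_k\omega_u(t_k)+O(|t|^6),\qquad\omega_u(x)=\sum_{l=2}^5b_l(ix)^l .
\]
The entire function $R(t)=P_u(t)-\exp\{\sum_k\omega_u(t_k)\}$ on $\Pi$ has no Taylor terms of degree below six. Hence $t\mapsto R(\delta t)$ and each of its derivatives are $O(\delta^6)$ on $\{|t|\le3\}$.

\emph{Step 2: two error laws.} Fix an even, smooth, compactly supported real function $\chi$ equal to $1$ on $[-1,1]$. Then $\chi(x)\omega_u(\delta x)=\int e^{ixy}\nu(y)\,dy$ for a real Schwartz function $\nu$. It satisfies $\int\nu=0$ and, for each $l$,
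\[
\int(1+|y|)^l|\nu(y)|\,dy=O(\delta^2).
\]
Let $H_+$ and $H_-$ be the compound Poisson laws whose L\'evy densities are the positive and negative parts of $\nu$. Each has mass $1-O(\delta^2)$ at zero. Their characteristic functions $\widehat H_\pm$ satisfy
\[
\widehat H_+(x)=\widehat H_-(x)e^{\omega_u(\delta x)},\qquad|x|\le1,
\]
and $\widehat H_\pm-1$ and each of its derivatives are $O(\delta^2)$. Set
\[
F_0=G*H_+,\qquad F_1=G*H_- .
\]
For small $\delta$, $s_{F_1}$ is at most the $0.995$-quantile $s_0$ of the range of three draws from $G$.

\emph{Step 3: divergences.} Write $Q(F,\lambda)$ for the law of one centered shuffled triple. By \eqref{cf}, the transform of $Q(F_1,\delta u)-Q(F_0,0)$ is
\[
\Psi_G(t)\,R(\delta t)\prod_k\widehat H_-(t_k).
\]
The transforms of $Q(F_1,\delta u)-Q(F_1,0)$ and $Q(F_1,0)-Q(F_0,0)$ are $\Psi_G$ multiplied by, respectively,
\[
\{P_u(\delta t)-1\}\prod_k\widehat H_-(t_k)\quad\text{and}\quad\prod_k\widehat H_-(t_k)-\prod_k\widehat H_+(t_k).
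\]
Both multipliers are $O(\delta^2)$ together with their derivatives. The densities of $Q(F_0,0)$ and $Q(F_1,0)$ are at least $p_G/2$. Lemma~\ref{lem4} thus bounds the $\chi^2$ divergences, and hence the Kullback--Leibler divergences:
\begin{equation}\label{KL}
\begin{aligned}
\mathrm{KL}\{Q(F_1,\delta u),Q(F_0,0)\}&=O(\delta^{12}),\\
\mathrm{KL}\{Q(F_1,\delta u),Q(F_1,0)\}+\mathrm{KL}\{Q(F_1,0),Q(F_0,0)\}&=O(\delta^4).
\end{aligned}
\end{equation}

\emph{Step 4: three cases.} Let $\delta=cr_1$ with $c$ small. The alternative has $\lambda^*=\delta u$ and error law $F_1$, so $\xi\ge cr_1/(1+s_0)$. We have $n\delta^{12}\le c^{12}$, and at least one of the following holds.
\begin{itemize}
\item $n\delta^4\le16c^4$. Give the null the error law $F_1$, and make both references isotropic. By \eqref{KL}, the total divergence is $O(n\delta^4)=O(c^4)$.
\item $m\delta^4\le16c^4$. Give the null the error law $F_0$, and make both references isotropic. The total divergence is $O(n\delta^{12}+m\delta^4)=O(c^4)$.
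\item $\delta^2\le4c^2\rho$. Give the null the error law $F_0$. Draw the $\Lambda_{j,k}$ independently from $H_-$ under the null and from $H_+$ under the alternative. A reference voxel is anisotropic with probability $O(\delta^2)$, which is at most $\rho$ for small $c$. Under both configurations, the $\Lambda_{j,k}+\eps_{j,k}$ are i.i.d.\ with law $G*H_+*H_-$. The total divergence is therefore $O(n\delta^{12})=O(c^{12})$.
\end{itemize}
By Pinsker's inequality, the total variation distance between $Q_0$ and $Q_1$ is at most $\eta/2$ when $c$ is small enough in terms of $\eta$. Lemma~\ref{lem3} finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm4}}\label{A4}

By scaling, take $\sigma=1$. Since $\theta(\lambda^*)\asymp\delta^6$, we have $\delta\asymp n^{-1/12}$.

\emph{Step 1: a sixth-order contrast.} Let $\omega=e^{2\pi i/3}$, and identify a centered triple with
\[
Z(x)=(x_0+\omega x_1+\omega^2x_2)/\sqrt3 .
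\]
Standard normal errors give a standard complex normal variable $\mathcal N$, with $E|\mathcal N|^2=1$. Let $\kappa_{k,l}$ be the joint cumulant of $k$ copies of $Z$ and $l$ copies of $\overline Z$. Permutations act by $Z\mapsto\omega^jZ$ and $Z\mapsto\omega^j\overline Z$. For an exchangeable triple, $\kappa_{k,l}=\kappa_{l,k}$ is therefore real, and it vanishes unless $k\equiv l\pmod3$. Up to order six this leaves
\[
\kappa_{1,1},\quad\kappa_{3,0},\quad\kappa_{2,2},\quad\kappa_{4,1},\quad\kappa_{3,3},\quad\kappa_{6,0}.
\]
For i.i.d.\ entries, each of these is $3^{1-(k+l)/2}$ times the cumulant of order $k+l$ of one entry. In particular, $\kappa_{3,3}=\kappa_{6,0}$.

For a shuffled copy of $\lambda^*$, put $A=|Z|^2=\delta^2/2$ and $A'=\re Z^3=\frac{\sqrt3}2\sum_k(\lambda_k^\circ)^3$. Then $E|Z|^{2l}=A^l$, $EZ^3=A'$ and $EZ^6=2A'^2-A^3$. The moment--cumulant formula gives $\kappa_{3,3}=4A^3-A'^2$ and $\kappa_{6,0}=-A^3-8A'^2$. Hence
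\begin{equation}\label{contrast}
\kappa_{3,3}-\kappa_{6,0}=5A^3+7A'^2=\theta(\lambda^*).
\end{equation}

Write $T^{(h)}$ for $T$ at frequency $h$. Since $\prod_k(x_k-x_{k+1})=-2\im Z(x)^3$, as $h\to0$,
\[
h^{-6}T^{(h)}\to T^{(0)}:=\tfrac1{16}\im Z(\bC)^3\,\im Z(\bL)^3,\qquad|h^{-6}T^{(h)}|\le|T^{(0)}| .
\]
Here $Z(\bC)=\sum_jZ(X_j)$ and $Z(\bL)=\sum_j\omega^{-j}Z(X_j)$. Let the rows be i.i.d.\ exchangeable triples with six finite moments. A joint cumulant of $Z(\bC)$ and $Z(\bL)$, or of $Z(\bC)$ and $\overline{Z(\bL)}$, vanishes unless each occurs a multiple of three times. Therefore
\[
E\{Z(\bC)^3\overline{Z(\bL)}{}^3\}=3\kappa_{3,3}+9\kappa_{3,0}^2,\qquad
E\{Z(\bC)^3Z(\bL)^3\}=3\kappa_{6,0}+9\kappa_{3,0}^2,
\]
and so
\begin{equation}\label{ET0}
E\,T^{(0)}=\tfrac3{32}(\kappa_{3,3}-\kappa_{6,0}).
\end{equation}
Without noise, $T^{(h)}=h^6T^{(0)}+O\{(h\delta)^8\}$. Combining this with \eqref{ET2}, \eqref{contrast} and \eqref{ET0} gives, for every $F$ and $h\delta\le1$,
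\begin{equation}\label{ETloc}
E\,T^{(h)}=\tfrac3{32}h^6|\varphi(h)|^4|\varphi(2h)|^2\,\theta(\lambda^*)\{1+O(h^2\delta^2)\}.
\end{equation}
This also proves \eqref{theta}.

Define the complex Hermite polynomials by
\[
\exp(sz+t\bar z-st)=\sum_{k,l}\frac{s^kt^l}{k!\,l!}H_{k,l}(z).
\]
They are orthogonal under the law of $\mathcal N$, with squared norms $k!\,l!$. So $\ell=H_{3,3}-\re H_{6,0}$ has squared norm $36+360=396$.

\emph{Step 2: no test exceeds the envelope.} Let $u=\lambda_n^\circ/\delta$, fix a large constant $B$, and put $v=1-B\delta^2$. Let $U_1$ be the image under $Z$ of a shuffled copy of $u$, plus an independent copy of $\sqrt B\mathcal N$. Under the alternative, $Z(X_j)$ has the law of $\delta U_1+\sqrt v\mathcal N$.

We choose a bounded real variable $e$ with mean zero such that $U_0=Z(e_0,e_1,e_2)$, formed from independent copies, has the same cumulants as $U_1$ up to order five and satisfies
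\[
\kappa_{3,3}(U_1)-\kappa_{3,3}(U_0)=\theta(u)/11 .
\]
By Step 1, this prescribes the variance $B+1/2$ for $e$, and cumulants of orders three to six that are bounded uniformly in $u$ and $B$. After standardization, the first six moments are within $O(B^{-3/2})$ of the normal ones. The seven-point Gauss--Hermite rule has positive weights and reproduces those normal moments. Its Vandermonde matrix is invertible, so for large $B$ a small change of weights gives the required law. By \eqref{contrast},
\[
\kappa_{6,0}(U_1)-\kappa_{6,0}(U_0)=-10\,\theta(u)/11 .
\]
Give the null the error law of $\delta e$ plus an independent $N(0,v)$ variable. Then $Z(X_j)$ has the law of $\delta U_0+\sqrt v\mathcal N$.

Put $w_i=\delta U_i/\sqrt v$. The density of $Z(X_j)/\sqrt v$ relative to the law of $\mathcal N$ is
\[
f_i(z)=E\exp(\bar w_iz+w_i\bar z-|w_i|^2)=\sum_{k,l}\frac{E(\bar w_i^kw_i^l)}{k!\,l!}H_{k,l}(z),\qquad i=0,1.
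\]
The $U_i$ are uniformly sub-Gaussian, so $(E|U_i|^d)^2\le c^dd!$ for a constant $c$. The terms of total degree $d$ thus have squared norm at most $(2c\delta^2/v)^d$. In $f_1-f_0$, the terms of degree at most five cancel. In degree six, the differences of moments equal the differences of cumulants. Hence, in $L^2$,
\[
f_1-f_0=\theta(\lambda_n^*)\Bigl(\frac{H_{3,3}}{11\cdot36}-\frac{20\re H_{6,0}}{11\cdot720}\Bigr)+O(\delta^7)
=\frac{\theta(\lambda_n^*)}{396}\,\ell+O(\delta^7).
\]
Also $f_0\to1$ in $L^2$, and $f_0\ge\exp(-E|w_0|^2)$ by Jensen's inequality. It follows that
\[
\sqrt n(f_1-f_0)/\sqrt{f_0}\to\gamma\ell/\sqrt{396}\quad\text{in }L^2 .
\]
Under the null, $\sqrt n(f_1/f_0-1)$ therefore has mean zero, variance tending to $\gamma^2$, and satisfies Lindeberg's condition. Expanding the logarithm, the log likelihood ratio of the $n$ centered triples converges in law to $N(-\gamma^2/2,\gamma^2)$. By Le Cam's third lemma, its limit under the alternative is $N(\gamma^2/2,\gamma^2)$. The Neyman--Pearson test thus has limiting power $\Phi(\gamma-z_\alpha)$, and Lemma~\ref{lem3} gives the upper bound.

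\emph{Step 3: the envelope is approached.} Fix $h>0$ and an integer $b\ge3$, and form $n'=\lfloor n/b\rfloor$ disjoint blocks of $b$ voxels. Let $V_i$ be the average of $T^{(h)}$ over all ordered triples of distinct voxels in block $i$ and over all their shuffles. The $V_i$ are i.i.d., bounded by one and free of $\beta$. They have mean zero under every null. Reject when
\[
\sum_iV_i>z_\alpha\Bigl(\sum_iV_i^2+\sqrt{n'}\Bigr)^{1/2}.
\]
Let $\alpha_n$ be the supremum of the null rejection probability over $F$. Take any sequence of null laws. Along a subsequence with $n'\operatorname{var}(V_1)$ bounded, the left side is $O_P(1)$ and the right side diverges. Along one with $n'\operatorname{var}(V_1)\to\infty$, Lindeberg's theorem applies and $\sum V_i^2/\{n'\operatorname{var}(V_1)\}\to1$ in probability. Hence $\limsup\alpha_n\le\alpha$. Multiplying the test by $\min(1,\alpha/\alpha_n)$ puts it in $\mathcal T_n$ without changing its limiting power.

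Let $v_{h,b}$ be the variance of $V_1$ under the standard normal null, and define $v_{0,b}$ in the same way from $T^{(0)}$. Dominated convergence gives $h^{-12}v_{h,b}\to v_{0,b}$ as $h\to0$.

The block average is a U-statistic of degree three. By Hoeffding (1948), as $b\to\infty$, $bv_{0,b}$ tends to the variance of three times the first projection of the symmetrized kernel. Three times this projection is the derivative of $E\,T^{(0)}$ when the normal law of the rows is moved toward a shuffled point mass. Toward a point mass at $z$, the derivative of the cumulant generating function is $\exp(sz+t\bar z-st)-1$, so the derivative of $\kappa_{k,l}$ is $H_{k,l}(z)$. Averaging over shuffles and using \eqref{ET0}, the required derivative is $3\ell/32$. Hence
\[
bv_{0,b}\to(3/32)^2\cdot396 .
\]
In particular, $v_{h,b}>0$ for large $b$ and small $h$.

Under the alternatives, $\operatorname{var}(V_1)\to v_{h,b}$. By \eqref{ETloc} and Lindeberg's theorem, the power tends to $\Phi(\gamma_{h,b}-z_\alpha)$, where
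\[
\gamma_{h,b}=\frac{(3/32)\,h^6e^{-6h^2}\sqrt{396}\,\gamma}{\sqrt{b\,v_{h,b}}}.
\]
Letting $h\to0$ and then $b\to\infty$ gives $\gamma_{h,b}\to\gamma$, which proves the lower bound. \qed

\end{document}
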